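# THE RETRIEVAL PHASE OF THE HOPFIELD MODEL:

Claude

*Autonomous unpublished manuscript*

# THE OPTIMAL LOCALIZATION CONSTANT AND THE OVERLAPS AT ARBITRARY LOAD

**Abstract:** The overlaps of the Hopfield model with $M\sim\alpha N$ patterns are governed by an explicit random function $\Phi$ on $\mathbb R^M$. Let $m^*$ be the Curie–Weiss magnetization and write $\sqrt\alpha=\gamma (m^*)^2$. Bovier and Gayrard showed that for every $\beta>1$, outside disjoint balls around the points $\pm m^*e^\mu$, the function $\Phi$ exceeds its value at these points by a multiple of the squared distance, provided $\gamma$ is below a constant. In their proof this constant is of order $10^{-4}$. We prove that 1) the statement holds for all $\gamma<(\sqrt3-1)/6=0.1220\ldots$, and no larger constant is possible; 2) for all $\alpha$ and $\beta$, the absolute minima of $\Phi$ have at most one macroscopic coordinate; 3) the same holds for the overlaps under the Gibbs measure, and the largest overlap either vanishes or exceeds a positive threshold.

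## 1. Introduction

The Hopfield model [Ho, PF] stores $M$ random patterns in a system of $N$ spins. According to the replica analysis of Amit, Gutfreund and Sompolinsky [AGS], at low temperature and small load $\alpha=\lim M/N$ a typical configuration is close to exactly one pattern. After first results in [BGP], Bovier and Gayrard [BG1] established this in a region $\sqrt\alpha\le\gamma_a(m^*(\beta))^2$, which has the predicted shape near $\beta=1$. Their main theorem is a quadratic lower bound on the function $\Phi$ defined below, with $\gamma_a$ of order $10^{-4}$. Later localization theorems [BG2, T1, T2] also require a sufficiently small constant, and we know of none with the optimal one.

Recently Barra and Durante [BD] proved that the free energy converges for all $\alpha$ and $\beta$, and Ali, Boursier, Chen, Ho, Issa and Mourrat [ABCHIM] found a Parisi formula for the limit. The latter authors show that one binary pattern suffices in their formula, and remark that the underlying inequality can be made strict. They state two expectations: that a Gibbs sample overlaps with at most one pattern, and that retrieval occurs where the free energy exceeds that of the model with Gaussian patterns. These results concern the integral of $e^{-\beta N\Phi}$ and do not determine the minima of $\Phi$.

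The first purpose of this paper is to find the optimal constant in the theorem of Bovier and Gayrard. The second is to show what remains of their picture without any condition on the load. This includes a proof of the two expectations just mentioned.

Let us fix the notation. The $\xi_i^\mu$ are independent symmetric signs, $\xi$ is the $N\times M$ matrix with rows $\xi_i$, and $M/N\to\alpha\in(0,\infty)$. We write $|\cdot|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$, and $e^\mu$ for the unit vectors. The overlap vector of $\sigma\in\{-1,1\}^N$ and the partition function are
$$m_N(\sigma)=\frac1N\sum_{i=1}^N\xi_i\sigma_i,\qquad Z=2^{-N}\sum_\sigma e^{\beta N|m_N(\sigma)|^2/2},\tag{1.1}$$
and $\mu_{N,\beta}$ is the corresponding Gibbs measure. Add to $m_N(\sigma)$ an independent centered Gaussian vector of covariance $(\beta N)^{-1}\mathbb 1$. The law $\widetilde{\mathcal Q}$ of the sum has density $Z^{-1}(\beta N/2\pi)^{M/2}e^{-\beta N\Phi}$, where
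$$\Phi(z)=\frac12|z|^2-\frac1N\sum_{i=1}^Nu((\xi_i,z)),\qquad u(y)=\frac1\beta\ln\cosh\beta y .\tag{1.2}$$
For $\beta>1$ let $m^*$ be the positive solution of $m=\tanh\beta m$, let $\mathcal M=\{\pm m^*e^\mu:\mu\le M\}$, and define $\gamma$ by $\sqrt\alpha=\gamma(m^*)^2$. *Eventually* means almost surely for all but finitely many $N$. *Exponentially small* means eventually at most $e^{-cN}$ for some $c>0$.

**Theorem 1:** *Let $\gamma_*=(\sqrt3-1)/6$.*

*(i) If $\beta>1$ and $0<\gamma<\gamma_*$, then eventually, for all $z$ with $\operatorname{dist}(z,\mathcal M)\ge\frac{11}2\gamma m^*$,*
$$\Phi(z)-\Phi(m^*e^1)\ \ge\ \frac{\gamma_*-\gamma}{2000}\,(m^*)^2\operatorname{dist}(z,\mathcal M)^2 .\tag{1.3}$$

*(ii) If $\gamma>\gamma_*$, there is $\beta_0>1$ such that for $1<\beta<\beta_0$ and every $\delta>0$, eventually*
$$\min_{\|z\|_\infty\le\delta}\Phi(z)<\Phi(m^*e^1).\tag{1.4}$$

**Remark:** Inequality (1.3) is the one in [BG1, Theorem 1], with explicit constants and for loads about $10^6$ times larger. The excluded balls are pairwise disjoint, since $\frac{11}2\gamma_*<1/\sqrt2$, and their radius is below $m^*/2$ when $\gamma<1/11$. By (ii), no constant larger than $\gamma_*$ works for all $\beta>1$, even with balls of any fixed radius smaller than $m^*$. This is the sense in which $\gamma_*$ is optimal. We do not claim that it is the threshold at each fixed $\beta$, or that the absolute minima leave the balls as soon as (1.3) fails.

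For a vector $z$, let $z_{(1)}\ge z_{(2)}$ be the two largest of the numbers $|z_\mu|$.

**Theorem 2:** *For all $\alpha,\beta,R>0$ there is $c>0$ such that for every $\epsilon>0$, eventually*
$$\Phi(z)-\min\Phi\ \ge\ c\,z_{(1)}^2z_{(2)}^2-\epsilon\qquad\text{for all }z\in B_R.\tag{1.5}$$
*In particular, almost surely $z_{(2)}\to0$, uniformly over the absolute minima $z$ of $\Phi$.*

Let $F=\lim N^{-1}\ln Z$, and let $F^G$ be the same limit for standard Gaussian patterns. Both limits exist almost surely and are non-random [BD, Theorems 2.1 and 2.3]. We write $m_{(1)}\ge m_{(2)}$ for the two largest of the $|m^\mu_N(\sigma)|$.

**Theorem 3:** *For all $\alpha,\beta>0$ there is $h_0>0$, bounded away from zero on compact sets of parameters, such that for every $\epsilon\in(0,h_0)$:*

*(i) $\mu_{N,\beta}(m_{(2)}\ge\epsilon)$ and $\mu_{N,\beta}(\epsilon\le m_{(1)}\le h_0)$ are exponentially small.*

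*(ii) If $F>F^G$, then $\mu_{N,\beta}(m_{(1)}\le h_0)$ is exponentially small. Otherwise $F=F^G$, and $N^{-1}\ln\mu_{N,\beta}(m_{(1)}\le\epsilon)\to0$ almost surely.*

**Remark:** Thus $F>F^G$ is necessary and sufficient for exactly one pattern to be retrieved, up to an exponentially small probability. By [ABCHIM, Proposition 1.6], this covers every $\alpha<(\pi-2)^2/8\pi=0.0518\ldots$ at large $\beta$. By (i), the retrieval overlap cannot vanish continuously at any point with $\alpha>0$.

The paper is organized as follows. Section 2 replaces all but finitely many patterns by Gaussian ones. Section 3 proves Theorem 1. A Gaussian comparison, of the kind used for ground states in [St], leads there to a one-dimensional problem. The main work is to show that the limit $\beta\downarrow1$ is the worst case of that problem. Section 4 proves Theorem 2 by a cavity argument that needs no formula for $\min\Phi$. Section 5 treats the Gibbs measures. The sharp inequality behind $\gamma_*$ is proved in the appendix.

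## 2. Gaussian replacement of the non-condensed patterns

For the free energy, the idea of keeping finitely many patterns and replacing the others is due to [ABCHIM] and [BD]. The interpolation is the usual one, see [CH]. We need a version that also covers minima, so we give the proof.

Let $g$ be an $N\times n$ standard Gaussian matrix with rows $g_i$, independent of $\xi$, where $n\le M$. We use the standard bounds $\mathbb E\|g\|\le\sqrt N+\sqrt n$ and $\mathbb E\|\xi\|=O(\sqrt N)$. We also use that $\|\xi\|/\sqrt N\to1+\sqrt\alpha$ almost surely, and likewise for $g$ if $n/N\to\alpha$ [Ge].

For $h\in\mathbb R^N$, a finite non-zero measure $\pi$ on a set $A\subset B_R\subset\mathbb R^n$, and an $N\times n$ matrix $\eta$, put
$$f(\eta)=\frac1{\lambda N}\ln\int_A\exp\Big(\lambda\sum_iu(h_i+(\eta_i,v))\Big)\pi(dv).\tag{2.1}$$
For $\lambda=\infty$, such an expression always means the supremum of $\frac1N\sum_iu(\cdots)$ over the domain of integration. The function $f$ is convex and $R/\sqrt N$-Lipschitz. By Talagrand's inequality for signs, and by Gaussian concentration (see [Le] for both), either kind of entries satisfies
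$$\mathbb P[|f-\mathbb Ef|>\epsilon]\le C\exp(-N\epsilon^2/CR^2).\tag{2.2}$$

**Lemma 2.1:** *Suppose that $\|v\|_3^3\le\delta$ on $A$, and let $\xi$ stand here for an $N\times n$ matrix of independent signs. If $\lambda<\infty$, then $|\mathbb Ef(\xi)-\mathbb Ef(g)|\le C\delta$, with $C$ locally bounded in $(\lambda,\beta,R)$. If $\lambda=\infty$, the difference tends to zero with $\delta$, uniformly in $N,h,A$.*

**Proof:** Let $\lambda<\infty$ and $\eta(t)=\sqrt t\,\xi+\sqrt{1-t}\,g$. Write $\partial$ for the derivative in the entry $(i,\nu)$. Gaussian integration by parts, together with the identity $\mathbb E[\xi_i^\nu\varphi(\xi_i^\nu)]=\frac12\int_{-1}^1\varphi'$, gives
$$\Big|\frac d{dt}\mathbb Ef(\eta(t))\Big|\le\sum_{i,\nu}\mathbb E\sup|\partial^3f| ,$$
where the supremum is over shifts of that entry of $\eta(t)$ by at most $2$.

The first three derivatives of $u$ are bounded. Hence $|\partial^3f|\le CN^{-1}\langle|v_\nu|^3\rangle$, where $\langle\cdot\rangle$ is the Gibbs average associated with (2.1). A shift changes the Gibbs density by a factor of at most $e^{4\lambda R}$. We may therefore evaluate all terms at the same matrix $\eta(t)$, and their sum is at most $C\delta$.

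For $\lambda=\infty$, take an $\epsilon$-net in $A$ with at most $(1+2R/\epsilon)^n$ points. Consider (2.1) with the uniform measure on this net and a finite $\lambda$. It differs from the supremum over $A$ by at most
$$\epsilon\|\eta\|/\sqrt N+\frac n{\lambda N}\ln(1+2R/\epsilon).$$
Choose $\epsilon$ small, then $\lambda$ large, then $\delta$ small. ◇

Now fix $k\ge2$, put $n=M-k$, and let $d\tau$ be the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^n$. For $m\in\mathbb R^k$ and $\rho\ge0$ define
$$G_N^\lambda(m,\rho)=\frac1{\lambda N}\mathbb E\ln\int_{\mathbb S}\exp\Big(\lambda\sum_iu\big((\xi_i,m)+\rho(g_i,\tau)\big)\Big)d\tau,\tag{2.3}$$
where $(\xi_i,m)$ involves the first $k$ patterns.

For an ordered set $I$ of $k$ indices, let $z_I(m,\rho\tau)\in\mathbb R^M$ have the coordinates $m$ on $I$ and $\rho\tau$ elsewhere. Put $D_\rho=\{\tau\in\mathbb S:\rho\|\tau\|_\infty\le R/\sqrt k\}$ and
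$$F^\lambda_I(m,\rho)=\frac1{\lambda N}\ln\int_{D_\rho}\exp\Big(\lambda\sum_iu\big((\xi_i,z_I(m,\rho\tau))\big)\Big)d\tau .$$
Every $z\in B_R$ equals $z_I(m,\rho\tau)$ with $\tau\in D_\rho$, if $I$ lists its $k$ coordinates of largest modulus in decreasing order. We call this the *canonical decomposition* of $z$.

**Proposition 2.2:** *Let $R,\epsilon>0$ and $\lambda\in(0,\infty]$. For every sufficiently large $k$, eventually*
$$|F_I^\lambda(m,\rho)-G_N^\lambda(m,\rho)|\le\epsilon\qquad\text{for all }I,\ |m|\le R,\ 0\le\rho\le R .$$
*The functions $G^\lambda_N$ are Lipschitz, uniformly in $N$ and $\lambda$.*

**Proof:** Fix $(m,\rho)$. Let $\hat G$ be the random variable whose mean is (2.3), and let $\hat G'$ be the same with $\mathbb S$ replaced by $D_\rho$. Both have variance $O(1/N)$.

By the rotation invariance of $g$, a sample from the Gibbs measure in (2.3) is uniform on $\mathbb S$ after averaging over $g$. For $\lambda=\infty$ the same holds for the maximizer $O\tau(gO)$, where $\tau(g)$ is any measurable choice of maximizer and $O$ is an independent Haar orthogonal matrix. The measure of $D_\rho$ tends to one. So $0\le\hat G-\hat G'\le\ln2/\lambda N$ with probability tending to one, and therefore $\mathbb E\hat G'-G^\lambda_N\to0$.

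Lemma 2.1, with $\delta=R^3/\sqrt k$ and conditionally on the patterns in $I$, gives $|\mathbb EF^\lambda_I-\mathbb E\hat G'|\le\epsilon/4$ for large $k$. There are at most $M^k$ sets $I$. By (2.2) and the Borel–Cantelli lemma, the assertion holds with $\epsilon/2$ on any finite grid of values $(m,\rho)$.

For a fixed domain of integration, all these quantities are Lipschitz in $(m,\rho)$, by $|u'|\le1$ and the norm bounds. Since $D_\rho$ decreases in $\rho$, we pass to the grid by rounding $\rho$ down for the upper bound on $F_I^\lambda$, and up for the lower bound. ◇

## 3. Global minima: the optimal constant

In this section $\beta>1$, $q=(m^*)^2$ and $b=\beta m^*$, so that $m^*=\tanh b$. Let $\phi(y)=y^2/2-u(y)$, and note that $\Phi(m^*e^1)=\phi(m^*)=\min\phi$. Define
$$W(y)=\frac{\phi(m^*y)-\phi(m^*)}q\ge0,\qquad V(y)=\frac{y^2}2-W(y).$$
Then $V$ is convex, $V(1)=1/2$, and $V'(y)=\tanh(by)/\tanh b$.

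A *normalized field* is a random variable
$$Y=\sum_{\nu\le k}a_\nu\varepsilon_\nu+sg_0,\qquad s\ge0,\quad\sum_\nu a_\nu^2+s^2=1,\tag{3.1}$$
where the $\varepsilon_\nu$ are symmetric signs, $g_0$ is standard Gaussian, and all are independent. For such a field and $r\ge0$ we put
$$a=\max_\nu|a_\nu|,\qquad d(r)^2=r^2-2ra+1=(r-1)^2+r\,d(1)^2 .$$
A pair $(m,\rho)\ne0$ determines $r>0$ and $Y$ through $(m,\rho)=m^*r\,(a_1,\dots,a_k,s)$. If it comes from the canonical decomposition of $z$, then $\operatorname{dist}(z,\mathcal M)=m^*d(r)$.

We first bound $\Phi$ from below in terms of $\mathbb EW(rY)$. We then estimate this expectation in two ways, through the Gaussian part $s$ and through the largest coefficient $a$.

### 3.1. Reduction to one dimension

**Lemma 3.1:** *Let $p=1/(1+\sqrt\alpha\,s)$ and $\tilde r=r/p$. Uniformly for bounded $(m,\rho)$,*
$$\frac{|m|^2+\rho^2}2-G_N^\infty(m,\rho)-\phi(m^*)\ \ge\ qp\,\big[\mathbb EW(\tilde rY)-\sqrt\alpha\,s\,\tilde r^2\big]-o(1).\tag{3.2}$$

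**Proof:** For $s=0$ this is an identity, so let $s>0$. The left side equals $q(r^2/2-E)$, where
$$E=\frac1N\mathbb E\max_{\tau}\sum_iV\big(h_i+rs(g_i,\tau)\big),\qquad h_i=(\xi_i,m)/m^* .$$
Write $V(y)=\max_x(xy-V^*(x))$, with $x$ in a compact interval. Let $g'\in\mathbb R^n$ and $g''\in\mathbb R^N$ be independent standard Gaussian vectors. The squared increments of the process $(x,g'')+|x|(g',\tau)$ exceed those of $(x,g\tau)$ by
$$(|x|-|x'|)^2+2\big(|x||x'|-(x,x')\big)\big(1-(\tau,\tau')\big)\ge0 .$$
Of two Gaussian processes with equal means, the one with larger increments has the larger expected supremum (Sudakov–Fernique, [AT, Theorem 2.2.3]). Hence, with independent copies $Y_i$ of $Y$,
$$E\le\frac1N\mathbb E\max_{|w|\le rs|g'|}\sum_iV(rY_i+w_i).$$
Convexity and $V(y)\le y^2/2$ give $V(y+w)\le pV(y/p)+\frac{w^2}{2(1-p)}$. Since $1-p=p\sqrt\alpha s$, we obtain
$$E\le\frac{r^2}{2p}-p\,\mathbb EW(\tilde rY)+\frac n{\alpha N}\cdot\frac{\sqrt\alpha\,sr^2}{2p}.$$
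Thus $r^2/2-E\ge p\,\mathbb EW(\tilde rY)-\frac12\sqrt\alpha sr^2(1+1/p)-o(1)$. Finally, $\frac12r^2(1+1/p)\le p\tilde r^2$. ◇

### 3.2. The one-dimensional problem

The next lemma is what makes our bounds uniform in the temperature.

**Lemma 3.2:** *There is a probability measure $\nu$ on $(0,1)$ such that, with $x=y^2-1$,*
$$W(y)=\int\frac{\theta x-\ln(1+\theta x)}{2\theta}\,\nu(d\theta),\qquad\int\frac\theta{2+\theta}\,\nu(d\theta)\ge\frac q6 .\tag{3.3}$$
*Moreover,*
$$\frac{12}qW(r)\ge\begin{cases}(r^2-1)^2,&0\le r\le6/5,\\ 4.84\,(r-1)^2,&r\ge6/5.\end{cases}\tag{3.4}$$

**Proof:** Let $\theta_j=b^2/(b^2+\pi^2(j-\frac12)^2)$ for $j\ge1$, and let $\nu$ give mass $2\theta_j/(b\tanh b)$ to $\theta_j$. The product formula for $\cosh$ gives $V(y)-V(1)=\int(2\theta)^{-1}\ln(1+\theta x)\,d\nu$. Differentiating,
$$\int\frac{\nu(d\theta)}{1+\theta x}=\frac{\tanh by}{y\tanh b}.$$
At $y=1$ this shows that $\nu$ has mass one, and the formula for $W$ follows.

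At $y_0=\sqrt{3/2}$, it shows that the inequality in (3.3) is equivalent to
$$\tanh(y_0b)\le H(b):=y_0T(1-T^2/6),\qquad T=\tanh b .$$
Now $H(0)=0$, and
$$H'=y_0\big(1-\tfrac32T^2+\tfrac12T^4\big)=y_0\big(1-H^2+\tfrac1{24}T^6\big).$$
So $H$ is a supersolution of the differential equation solved by $\tanh(y_0b)$. This proves the inequality.

Next, $dW/dx=\frac x2\int\frac\theta{1+\theta x}d\nu$, and the integral is at least $q/3$ for $x\le1/2$. This gives the first line of (3.4). Since $W(1)=W'(1)=0$ and $W''$ increases on $[0,\infty)$, the ratio $W(r)/(r-1)^2$ increases. This gives the second line. ◇

**Lemma 3.3:** *For every normalized field and every $r>0$,*
$$\mathbb EW(rY)\ \ge\ \frac q6\Big(\sqrt{1+4s^2-2s^4}-1\Big)r^2\ \ge\ q\,\gamma_*\,s\min(1,2s)\,r^2 .\tag{3.5}$$

We give the proof in the appendix. The lemma says nothing about mixtures of patterns with a small Gaussian part. These are handled by the next one.

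**Lemma 3.4:** *Put $v_0=4a^2(1-a^2)$ if $a^2\ge1/2$, and $v_0=1$ otherwise. Then*
$$\mathbb EW(rY)\ge W(r)+\frac q{12}\,v_0\min(r,r^4).\tag{3.6}$$

**Proof:** We first reduce to $r=1$. By (3.3), $w(t)=W(\sqrt t)$ has a decreasing second derivative. For $r\le1$ the function $w(r^2t)-r^4w(t)$ is therefore convex, and Jensen's inequality gives $\mathbb EW(rY)\ge W(r)+r^4\mathbb EW(Y)$.

For $r\ge1$, put $\Gamma(r)=\mathbb EW(rY)-W(r)$ and $J(y)=yV'(y)-V(y)$. The function $J(\sqrt t)$ has the decreasing derivative $\frac12V''(\sqrt t)$, so $r\Gamma'-\Gamma=J(r)-\mathbb EJ(rY)\ge0$. Hence $\Gamma(r)\ge r\Gamma(1)$.

It remains to show $\mathbb EW(Y)\ge qv_0/12$. We may assume $a<1$. Let $x=Y^2-1$ and $e_j=\sum_\nu a_\nu^j$. Expanding the moments gives $\mathbb Ex=0$ and
$$v:=\mathbb Ex^2=2-2e_4,\qquad\mathbb Ex^3=8-24e_4+16e_6\le4v .\tag{3.7}$$
Put $S=\mathbb Ex^3/v$ and $\Delta(\theta)=-\mathbb E\ln(1+\theta x)$. By (3.3) it suffices to prove
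$$\Delta(\theta)\ge\frac{v_0\theta^2}{2+\theta},\qquad0<\theta<1.\tag{3.8}$$

Under the probability $(1+\theta x)d\mathbb P$, the variable $x/(1+\theta x)$ is centered and has variance $\Delta'(\theta)/\theta$. The variable $x$ has variance $v(1+S\theta-v\theta^2)$, and the covariance of the two is $v$. The Schwarz inequality gives $\Delta'(\theta)\ge v\theta/(1+S\theta-v\theta^2)$. Integrate, using Jensen's inequality for the density $2t/\theta^2$ on $[0,\theta]$:
$$\Delta(\theta)\ge\frac{v\theta^2/2}{1+\frac23S\theta-\frac12v\theta^2}.$$
With $\omega=1-v_0/v$, inequality (3.8) follows if $\omega+\theta[\frac12-\frac23(1-\omega)S]+\frac12v_0\theta^2\ge0$. It is therefore enough to check that $\omega\ge0$ and
$$\tfrac23(1-\omega)S\le\tfrac12+\sqrt{2\omega v_0}.\tag{3.9}$$

*The case $a^2<1/2$.* Here $e_4\le1/2$ and $e_6\le e_4/2$. Hence $0\le\omega\le1/2$ and $S\le8\omega$. Using $\sqrt{2\omega}\ge3\omega-2\omega^2$, the right side of (3.9) minus the left side is at least $\frac12-\frac73\omega+\frac{10}3\omega^2$. This polynomial has no real root, so it is positive.

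*The case $a^2\ge1/2$.* Write $Y=a\varepsilon+X$, where $\mathbb EX^2=\sigma^2=1-a^2$, and let $v_1=\operatorname{Var}X^2$. Applying (3.7) to $X/\sigma$ gives $v_1\le2\sigma^4$ and $\mathbb E(X^2-\sigma^2)^3\le4\sigma^2v_1$. Since $x=2a\varepsilon X+X^2-\sigma^2$, we get
$$v=v_0+v_1,\qquad\mathbb Ex^3\le(12a^2+4\sigma^2)v_1 .$$
Thus $0\le\omega\le\sigma^2/(2-\sigma^2)\le1/3$ and $S\le(12-8\sigma^2)\omega$. From $\frac{2\omega}{1+\omega}\le\sigma^2\le\frac12$ we deduce
$$S\le\frac{4\omega(3-\omega)}{1+\omega},\qquad\sqrt{2\omega v_0}\ge\frac{4\omega\sqrt{1-\omega}}{1+\omega}\ge\frac{4\omega(1-\frac35\omega)}{1+\omega}.$$
After multiplication by $1+\omega$, the right side of (3.9) minus the left side is at least
$$\tfrac12-\tfrac72\omega+\tfrac{124}{15}\omega^2-\tfrac83\omega^3\ \ge\ \tfrac12-\tfrac72\omega+7\omega^2>0 .\qquad◇$$

**Proposition 3.5:** *Let $Y$ be a normalized field and $r>0$.*

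*(i) $\mathbb EW(rY)\ge q\,d(r)^2/192$.*

*(ii) Let $0<\gamma'\le\gamma_*$, and suppose that $\mathbb EW(rY)<q\gamma'sr^2$. Then $s\le4.1\gamma'$. Moreover, $d(r)^2\le22.3\,\gamma'^2$ if $r\le1$, and $d(r)^2\le28.8\,\gamma'^2$ if $r\ge1$.*

**Proof:** (i) In both cases of its definition, $v_0\ge d(1)^2/2$. By (3.4) and (3.6), $\frac{12}q\mathbb EW(rY)$ is at least $d(r)^2/2$ for $r\ge1$, and at least $d(r)^2/16$ for $\frac12\le r\le1$. For $r\le\frac12$ it is at least $9/16$, which exceeds $d(r)^2/16$.

(ii) Lemma 3.3 gives $2s<\gamma'/\gamma_*\le1$. Hence $s\le4.1\gamma'$, and $K:=6\gamma's$ satisfies
$$K\le24.6\,\gamma'^2,\qquad K\le(\sqrt3-1)/2 .$$
By Lemma 3.4,
$$\frac{12}qW(r)+v_0\min(r,r^4)<2Kr^2.\tag{3.10}$$

We first bound $v_0$. If $r\le1$, then (3.10) implies $(1+v_0)r^4-2(1+K)r^2+1<0$, so $v_0<2K+K^2\le\sqrt3/2$. If $r\ge1$, it implies
$$2K>4(1-1/r)^2+v_0/r\ge v_0-v_0^2/16\ge\tfrac{15}{16}v_0,$$
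and again $v_0<\sqrt3/2$. Consequently $a^2>(1+\sqrt3)/4$, and
$$v_0=2a^2(1+a)\,d(1)^2\ge2.49\,d(1)^2,\qquad2.49\,d(r)^2\le2.49(r-1)^2+rv_0 .$$

We now insert (3.10) and (3.4) in the last inequality. For $r\le1$ put $y=1/r-1$. Then $(1-r)^2\le y^2$ and $(1-r^2)^2/r^3\ge4y^2$, so
$$2.49\,d(r)^2\le2K(1+y)-1.51y^2\le2K+K^2/1.51\le2.25K .$$
For $1\le r\le6/5$ we get $2.49\,d(r)^2\le2Kr^2\le2.88K$. For $r\ge6/5$,
$$2.49\,d(r)^2\le2Kr^2-2.35(r-1)^2\le\frac{4.7K}{2.35-2K}\le2.91K .$$
The assertion follows from $K\le24.6\gamma'^2$. ◇

### 3.3. Proof of Theorem 1

**Part (i).** Eventually $\|\xi\|\le2\sqrt N$. For $|z|\ge8$ we then have $\Phi(z)-\phi(m^*)\ge\frac12|z|^2-2|z|\ge|z|^2/4$, which implies (1.3). By continuity it suffices to treat $0<|z|\le R=8$.

Take the canonical decomposition of $z$, with its parameters $r,Y,p,\tilde r$. Given $\epsilon>0$, Proposition 2.2 and Lemma 3.1 show that for large $k$, eventually, for all such $z$,
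$$\Phi(z)-\phi(m^*)\ge qp\,\big[\mathbb EW(\tilde rY)-q\gamma s\tilde r^2\big]-2\epsilon.\tag{3.11}$$

Assume $d(r)\ge\frac{11}2\gamma$, and put $\gamma'=\min(1.02\gamma,\gamma_*)$. We claim that $\mathbb EW(\tilde rY)\ge q\gamma's\tilde r^2$. Otherwise Proposition 3.5(ii) applies at $\tilde r$, and $1-p\le\gamma s\le4.1\gamma'^2$. Consider the identity
$$d(r)^2=p\,d(\tilde r)^2+(1-p)(1-p\tilde r^2).$$
If $\tilde r\le1$, the right side is at most $(22.3+4.1)\gamma'^2$. If $\tilde r\ge1$, it is at most $\max(d(\tilde r)^2,1-p)\le28.8\gamma'^2$. In both cases $d(r)^2<30\gamma^2$, a contradiction.

The function $d$ is convex and $d(0)=1$. Therefore $p\,d(\tilde r)\ge d(r)-(1-p)\ge\frac9{11}d(r)$, and $p\,d(\tilde r)^2\ge\frac23d(r)^2$. The claim, (3.11) and Proposition 3.5(i) give
$$\Phi(z)-\phi(m^*)\ge\Big(1-\frac\gamma{\gamma'}\Big)\frac{q^2d(r)^2}{288}-2\epsilon\ge\frac{\gamma_*-\gamma}{1800}\,q\operatorname{dist}(z,\mathcal M)^2-2\epsilon ,$$
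where we used $1-\gamma/\gamma'\ge(\gamma_*-\gamma)/(51\gamma_*)$. The distance is at least $\frac{11}2\gamma m^*$, so a small enough $\epsilon$ yields (1.3).

**Part (ii).** In $G_N^\infty(0,\rho)$, take for $\tau$ a top right singular vector of $g$, with a random sign. Then $g\tau/\|g\|$ is uniform on the unit sphere of $\mathbb R^N$. Hence
$$\liminf_N G_N^\infty(0,\rho)\ge\mathbb Eu\big(\rho(1+\sqrt\alpha)g_0\big).$$
Take $\rho=m^*r/(1+\sqrt\alpha)$, and apply Proposition 2.2 with $k$ so large that $R/\sqrt k\le\delta$. Almost surely,
$$\limsup_N\min_{\|z\|_\infty\le\delta}\Phi(z)-\phi(m^*)\le q\Big[\mathbb EW(rg_0)-\frac{r^2}2\big(1-(1+\sqrt\alpha)^{-2}\big)\Big].\tag{3.12}$$

By (3.3), $W(y)\le\frac{(y^2-1)^2}{4(1-\theta_1)}\int\theta\,d\nu$, and $\int\theta\,d\nu=\frac12W''(1)=\frac12(1-2b/\sinh2b)$. As $\beta\downarrow1$ this integral is asymptotic to $q/3$, and $\theta_1\to0$. For fixed $\gamma$, the right side of (3.12) is thus at most
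$$q^2\Big[\frac{3r^4-2r^2+1}{12}-\gamma r^2+o(1)\Big].$$
At $r^2=1/\sqrt3$ the bracket equals $(\gamma_*-\gamma)/\sqrt3+o(1)$, which is negative for $\beta$ near one. ◇◇

## 4. Global minima at arbitrary load

From now on $\alpha,\beta>0$ are arbitrary. The central result of this section is that a mixture of patterns is strictly worse than a single pattern of the same norm.

**Proposition 4.1:** *There is $c=c(\alpha,\beta,R)>0$ such that for every $k\ge2$ and every $\lambda\in(0,\infty]$, uniformly in $|m|\le R$ and $\rho\le R$,*
$$G_N^\lambda(|m|e^1,\rho)-G_N^\lambda(m,\rho)\ge c\,m_1^2m_2^2-o(1).\tag{4.1}$$

For the free energy, which corresponds to $\lambda=\beta$, the analogous inequality with $c=0$ is [ABCHIM, Theorem 1.4]. It is deduced there from the Parisi formula and the concavity of the Parisi functional in the squared field. We use the same concavity, but we need a quantitative form that survives the limit $\lambda\to\infty$. We apply it to one site at a time.

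### 4.1. Concavity in the squared field

For $\zeta>0$ and $t\ge0$, put $T_{\zeta,t}f(y)=\zeta^{-1}\ln\mathbb E\exp\zeta f(y+\sqrt t\,g_0)$. Let $\mathcal C_\rho$ be the set of pointwise limits of functions $T_{\zeta_0,t_0}\cdots T_{\zeta_L,t_L}u$ with $\sum t_l=\rho^2$. The maximum principle argument below is modelled on the proof of the GHS inequality in [EMN].

**Lemma 4.2:** *Let $\psi\in\mathcal C_\rho$, $X=(\xi_1,m)$ and $h=|m|$. Then*
$$\psi(h)-\mathbb E\psi(X)\ \ge\ \frac{\exp\big(-4\beta^2\rho^2-4\beta(\psi(h)-h)\big)}{16\,\beta\,(h^2+\pi^2/4\beta^2)^2}\ m_1^2m_2^2 .\tag{4.2}$$

**Proof:** The inequality is preserved by pointwise limits, so let $\psi$ be a finite composition. Put $\chi=\sum\zeta_lt_l$. The operators $T_{\zeta,t}$ are monotone and map the function $y$ to $y+\zeta t/2$. Since $u(y)\ge y-\beta^{-1}\ln2$,
$$\chi\le2(\psi(h)-h)+2\beta^{-1}\ln2.\tag{4.3}$$

At each stage, $f(t,\cdot)=T_{\zeta,t}f_0$ solves $f_t=\frac12(f_{yy}+\zeta f_y^2)$. It is even, convex and $1$-Lipschitz, and its derivatives of every positive order are bounded. The function $w=-f_{yyy}$ vanishes at $y=0$ and solves
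$$w_t=\tfrac12w_{yy}+\zeta f_yw_y+3\zeta f_{yy}w .$$
On $y\ge0$, the function $w_0=-u'''=2\beta^2\tanh(\beta y)/\cosh^2(\beta y)$ satisfies $w_0''\ge-8\beta^2w_0$ and $w_0'\ge-2\beta w_0$. There we also have $0\le f_y\le1$ and $f_{yy}\ge0$. So $e^{-(4\beta^2+2\beta\zeta)t}w_0$ is a subsolution.

The maximum principle on the half-line, applied at each stage, gives
$$-\psi'''\ge\kappa w_0\quad\text{on }[0,\infty),\qquad\kappa=e^{-4\beta^2\rho^2-2\beta\chi}.$$
Thus $\varphi=\psi-\kappa u$ is even and $\varphi'$ is concave on $[0,\infty)$. Hence $\varphi'(y)/y$ is non-increasing, which means that $\varphi(\sqrt{\cdot}\,)$ is concave. By Jensen's inequality,
$$\psi(h)-\mathbb E\psi(X)\ge\kappa\,[u(h)-\mathbb Eu(X)].$$

Every factor in the product formula for $\cosh$ contributes a non-negative amount to the last bracket. We keep only the first. With $x=(X^2-h^2)/(h^2+\pi^2/4\beta^2)$,
$$\beta[u(h)-\mathbb Eu(X)]\ge\mathbb E[x-\ln(1+x)]\ge\mathbb E\frac{x^2}{2(2+x)}\ge\frac{(\mathbb E|x|)^2}4 .$$
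Finally, $\mathbb E|X^2-h^2|\ge|\mathbb E\,\xi_1^1\xi_1^2(X^2-h^2)|=2|m_1m_2|$. Together with (4.3) this gives (4.2). ◇

### 4.2. The cavity function

We use three results from [Pa]. For a random probability $\langle\cdot\rangle$ on $\mathbb S$, let $Q_{ij}=(\tau^i,\tau^j)$ be the overlaps of independent samples. For a bounded function $f$ of the overlaps of the first $j$ samples, and for $l\ge1$, the Ghirlanda–Guerra error is
$$\Big|\mathbb E\langle fQ_{1,j+1}^l\rangle-\frac1j\mathbb E\langle f\rangle\,\mathbb E\langle Q_{12}^l\rangle-\frac1j\sum_{i=2}^j\mathbb E\langle fQ_{1i}^l\rangle\Big|.\tag{4.4}$$

**(A)** [Pa, Theorem 3.2]. Let $P_x=N^{1/3}\sum_l2^{-l}x_lP_l$, where the $P_l$ are independent centered Gaussian fields with covariance $(\tau,\tau')^l$. Add $P_x$ to an independent Hamiltonian. Suppose that the logarithm of the resulting partition function has variance $O(N)$, uniformly for $x_l\in[0,3]$. Then each error (4.4) tends to zero on average over independent $x_l$ uniform in $[1,2]$. The proof in [Pa] uses only that the configurations have constant norm.

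**(B)** [Pa, Theorems 2.13–2.17]. If the arrays $(Q_{ij})_{i<j}$ converge in law and (4.4) tends to zero for all polynomials $f$, then the limit is also a limit in law of overlap arrays of finite Ruelle cascades.

**(C)** [Pa, Theorem 2.9]. Consider a cascade with weights $w_\iota$, exponents $0<\zeta_0<\dots<\zeta_{L-1}<1$ and overlap values $0=q_0<\dots<q_L\le1$. Let $g_\iota$ be the centered Gaussian field whose covariance is the overlap. For Lipschitz $f$,
$$\mathbb E\ln\sum_\iota w_\iota e^{f(y+\rho g_\iota)}=T_{\zeta_0,\rho^2(q_1-q_0)}\cdots T_{\zeta_{L-1},\rho^2(q_L-q_{L-1})}f(y).$$

For $\lambda<\infty$ and an independent standard Gaussian vector $g'$, define the cavity function
$$\psi_N(y)=\lambda^{-1}\mathbb E\ln\big\langle\exp\lambda u(y+\rho(g',\tau))\big\rangle.\tag{4.5}$$

**Lemma 4.3:** *Under the hypotheses of (B), $\psi_N$ converges pointwise to an element of $\mathcal C_\rho$.*

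**Proof:** Let $A$ be the bracket in (4.5), and let $A_K$ be the same with $u$ replaced by $\min(u,K)$. Since $A\ge A_K\ge1$, we have $0\le\mathbb E\ln A-\mathbb E\ln A_K\le\mathbb E(A-A_K)$. The last quantity does not depend on $\langle\cdot\rangle$, and it tends to zero as $K\to\infty$.

On $[1,e^{\lambda K}]$ the logarithm is a uniform limit of polynomials. The moment $\mathbb EA_K^j$ is the expectation of a bounded continuous function of the overlaps of $j$ samples. So, to any precision, $\psi_N(y)$ is the expectation of a fixed continuous function of finitely many overlaps.

For a cascade, replace $A$ by $\sum_\iota w_\iota\mathbb E_{g_0}\exp\lambda u(y+\rho g_\iota+\rho\sqrt{1-q_L}\,g_0)$. The same approximations hold, with the same functions of the overlaps. By (C) and the identity $\lambda^{-1}T_{\zeta,t}(\lambda f)=T_{\lambda\zeta,t}f$, the resulting function of $y$ is one of the finite compositions defining $\mathcal C_\rho$. The lemma now follows from (B). ◇

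### 4.3. Proof of Proposition 4.1 and of Theorem 2

**Proof of Proposition 4.1:** By the Lipschitz property we may fix $(m,\rho)$. Caps of radius $\epsilon<1$ in $\mathbb S$ have measure at least $(\epsilon/3)^n$, so
$$0\le G_N^\infty-G_N^\lambda\le C\epsilon+\frac n{\lambda N}\ln\frac3\epsilon .$$
It therefore suffices to treat $\lambda<\infty$, with $c$ independent of $\lambda$.

Let $h=|m|$ and $X_i=(\xi_i,m)$. Define *system $j$* by the exponent
$$\lambda\sum_{i\le j}u(h+\rho(g_i,\tau))+\lambda\sum_{i>j}u(X_i+\rho(g_i,\tau))+P_x(\tau),$$
and let $\lambda A_j$ be the expected logarithm of its partition function. The perturbation changes $A_j$ by $O(N^{2/3})$. Since $u$ is even and $g_i$ is symmetric, the signs of the fields are irrelevant. The left side of (4.1) is therefore $(A_N-A_0)/N+o(1)$. Moreover,
$$A_j-A_{j-1}=\psi_{N,j}(h)-\mathbb E\psi_{N,j}(X_j),\tag{4.6}$$
where $\psi_{N,j}$ is the cavity function of system $j$ with the $j$-th term removed. This function is $1$-Lipschitz and even, so the increments are uniformly bounded.

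Jensen's inequality gives $\psi_{N,j}(h)\le\mathbb E\langle u(h+\rho(g_j,\tau))\rangle_j$, where the average is that of system $j$. In this system the rows $g_1,\dots,g_j$ are exchangeable. Averaging over them, and using $u(y)\le|y|$ and the norm bound, we get
$$\psi_{N,j}(h)\le h+\rho\big(1+\sqrt{n/j}\big).\tag{4.7}$$
This bound does not involve $\lambda$.

Take any sequence $j=j(N)$. The hypothesis of (A) holds for the corresponding cavity systems, by Gaussian concentration in $g$ and $P_x$ and bounded differences in the $X_i$. So every subsequence has a further subsequence along which, for almost every $x$, the errors (4.4) vanish for all polynomials $f$.

Fix such an $x$. By compactness of the laws of the arrays, Lemmas 4.3 and 4.2 show that every limit point of (4.6) is non-negative. If $j\ge N/2$, then by (4.7) every limit point is at least $2c\,m_1^2m_2^2$, where
$$c=\frac{\exp\big(-4\beta^2R^2-4\beta R(1+\sqrt{2\alpha})\big)}{32\,\beta\,(R^2+\pi^2/4\beta^2)^2}.$$
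By Fatou's lemma, the same lower bounds hold for the average of (4.6) over $x$. The sequence $j(N)$ was arbitrary, so they hold uniformly in $j$, up to $o(1)$. Summing over $j$ proves (4.1). ◇

**Proof of Theorem 2:** Take the canonical decomposition of $z\in B_R$, so that $m_1^2m_2^2=z_{(1)}^2z_{(2)}^2$. For large $k$, Propositions 2.2 and 4.1 with $\lambda=\infty$ give eventually, for all such $z$,
$$\begin{aligned}\min\Phi&\le\tfrac12|z|^2-G_N^\infty(|m|e^1,\rho)+\epsilon\\&\le\tfrac12|z|^2-G_N^\infty(m,\rho)-c\,m_1^2m_2^2+2\epsilon\\&\le\Phi(z)-c\,m_1^2m_2^2+3\epsilon .\end{aligned}$$
This is (1.5). Eventually $\Phi(z)>0=\Phi(0)$ for $|z|>4+2\sqrt\alpha$, so all absolute minima lie in a fixed ball. The last assertion follows. ◇◇

## 5. Applications to the Gibbs measures: Proof of Theorem 3

Put $R=3+\sqrt\alpha+\sqrt{\alpha/\beta}$. Eventually $|m_N(\sigma)|\le2+\sqrt\alpha$ for all $\sigma$. With probability tending to one, the Gaussian vector in the definition of $\widetilde{\mathcal Q}$ has Euclidean norm at most $1+\sqrt{\alpha/\beta}$ and sup-norm at most $\delta$. So for each $\delta>0$, eventually
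$$\mu_{N,\beta}(m_N\in A)\le2\,\widetilde{\mathcal Q}(A^\delta\cap B_R),\tag{5.1}$$
where $A^\delta$ is the $\delta$-neighbourhood of $A$ in the sup-norm. We can therefore work with $\widetilde{\mathcal Q}$.

**Lemma 5.1:** *For every $\epsilon>0$, $\widetilde{\mathcal Q}(B_R\cap\{z_{(2)}\ge\epsilon\})$ is exponentially small.*

**Proof:** Let $c$ be the constant of Proposition 4.1, which does not depend on $k$. Choose $k$ so that Proposition 2.2 holds for $\lambda=\beta$ with precision $\epsilon'=c\epsilon^4/6$. With $|\mathbb S|$ the area of the sphere, put
$$L(m)=\Big(\frac{\beta N}{2\pi}\Big)^{M/2}|\mathbb S|\int_0^R\rho^{n-1}\exp\Big(\beta N\Big[G_N^\beta(m,\rho)-\frac{|m|^2+\rho^2}2\Big]\Big)d\rho ,$$
and let $L^*=\max_{|m|\le R}L(m)$. The function $N^{-1}\ln L$ is uniformly Lipschitz on this ball, and $k$ is fixed. Hence eventually
$$Z\ge e^{-\beta N\epsilon'}\int_{|m|\le R}L(m)\,dm\ge e^{-2\beta N\epsilon'}L^* .$$
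On the other hand, the canonical decomposition and Proposition 4.1 give
$$Z\,\widetilde{\mathcal Q}(B_R\cap\{z_{(2)}\ge\epsilon\})\le(2RM)^ke^{\beta N\epsilon'}\max_{|m|\le R,\ |m_1|,|m_2|\ge\epsilon}L(m)\le e^{\beta N(3\epsilon'-c\epsilon^4)}L^* .$$
The probability is thus at most $e^{-\beta N\epsilon'}$. ◇

**Lemma 5.2:** *Let $A_h=B_R\cap\{\|z\|_3\le h\}$. There is a constant $C$, locally bounded in $(\alpha,\beta)$, such that for every $h>0$, almost surely,*
$$\limsup_N\big|N^{-1}\ln\widetilde{\mathcal Q}(A_h)-(F^G-F)\big|\le Ch^3,\tag{5.2}$$
$$\limsup_NN^{-1}\ln\widetilde{\mathcal Q}(A_{2h}\setminus A_h)\le8Ch^3-\frac{\alpha h^2}{2R^2}.\tag{5.3}$$

**Proof:** Let $Z^G$ and $\widetilde{\mathcal Q}^G$ refer to Gaussian patterns. By Lemma 2.1 and (2.2), for non-random sets $A\subset A_h$ of positive volume, almost surely
$$\limsup_NN^{-1}\big|\ln(Z\widetilde{\mathcal Q}(A))-\ln(Z^G\widetilde{\mathcal Q}^G(A))\big|\le Ch^3.\tag{5.4}$$

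The measure $\mathbb E\widetilde{\mathcal Q}^G$ is rotation invariant. On the unit sphere, $\|\cdot\|_3$ is $1$-Lipschitz and its median tends to zero. Lévy's concentration inequality [Le], Markov's inequality and the Borel–Cantelli lemma give, almost surely,
$$\limsup_NN^{-1}\ln\widetilde{\mathcal Q}^G(B_R\setminus A_h)\le-\frac{\alpha h^2}{2R^2}.\tag{5.5}$$

As in (5.1), eventually $\widetilde{\mathcal Q}^G(B_R)\ge1/2$, and hence $\widetilde{\mathcal Q}^G(A_h)\ge1/4$. Now (5.4) gives (5.2). Letting $h\downarrow0$ in (5.2) shows that $F\ge F^G$. This, together with (5.4) at $2h$ and (5.5), gives (5.3). ◇

**Proof of Theorem 3:** The first assertion in (i) follows from Lemma 5.1 and (5.1).

Let $h_1=\alpha/(32CR^2)$ and $h_0=h_1/4$. Applying (5.3) to finitely many dyadic shells shows that $\widetilde{\mathcal Q}(A_{h_1}\setminus A_h)$ is exponentially small for every $h>0$. On $B_R$ we have $z_{(1)}^3\le\|z\|_3^3\le z_{(1)}^3+R^2z_{(2)}$. Therefore
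$$B_R\cap\{z_{(1)}\le2h_0\}\subset A_{h_1}\cup\big(B_R\cap\{z_{(2)}\ge h_1^3/2R^2\}\big),\tag{5.6}$$
and points with $z_{(1)}\ge\epsilon/2$ lie outside $A_{\epsilon/4}$. With Lemma 5.1 and (5.1), this proves the second assertion in (i).

If $F>F^G$, then by (5.2) the set $A_h$ has exponentially small measure for small $h$. So does $A_{h_1}$, by the previous paragraph. Then (5.6), Lemma 5.1 and (5.1) show that $\mu_{N,\beta}(m_{(1)}\le h_0)$ is exponentially small.

Otherwise $F=F^G$. For $h\le\epsilon/2$, the definition of $\widetilde{\mathcal Q}$ and (5.2) give
$$\mu_{N,\beta}(m_{(1)}\le\epsilon)\ge\widetilde{\mathcal Q}(A_h)-2Me^{-\beta N\epsilon^2/8}\ge e^{-N(Ch^3+o(1))}-2Me^{-\beta N\epsilon^2/8}.$$
Since $h$ can be taken arbitrarily small, this completes the proof. ◇◇

## Appendix: Proof of Lemma 3.3

We start with the second inequality in (3.5). With $\kappa_*=\sqrt3-1=6\gamma_*$,
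$$1+4s^2-2s^4-(1+\kappa_*s)^2=2s(1-s)(s^2+s-\kappa_*).$$
This is non-negative for $\frac12\le s\le1$, because $\kappa_*<\frac34$. The case $s\le\frac12$ follows from the case $s=\frac12$, since $\sqrt{1+4s^2-2s^4}-1$ is concave in $s^2$ and vanishes at zero.

For the first inequality we may assume $s>0$. Put
$$v=4s^2-2s^4,\qquad\kappa=\sqrt{1+v}-1\in(0,\tfrac34).$$
Let $X$ be a Gamma variable with mean one and variance $v$, and let $\ell(t)=\mathbb E\ln(1+tX)$.

**Lemma A.1:** *$\mathbb E\ln(1+tY^2)\le\ell(t)$ for all $t\ge0$.*

**Proof:** Integrate out the Gaussian part of $Y$, and apply Jensen's inequality to the rest. With $y=2ts^2$, this gives
$$\mathbb Ee^{-tY^2}\ge(1+y)^{-1/2}\exp\Big(-\frac{t(1-s^2)}{1+y}\Big).$$
Minus the logarithmic derivative in $t$ of the right side is
$$\frac{1+s^2y}{(1+y)^2}\le\frac1{1+(2-s^2)y}=\frac1{1+vt}.$$
Hence $\mathbb Ee^{-tY^2}\ge(1+vt)^{-1/v}=\mathbb Ee^{-tX}$ for all $t\ge0$. Conclude with $\ln(1+x)=\int_0^\infty(1-e^{-tx})e^{-t}\,dt/t$. ◇

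**Lemma A.2:** *Let $\Lambda(\theta)=1-\frac{2\kappa\theta}{2+\theta}$ and $S(\theta)=(1-\theta)\Lambda(\theta)$. For all $t\ge0$ and $0<\theta<1$,*
$$\ell(t)\le S(\theta)\,t-\theta-\ln(1-\theta).\tag{A.1}$$

**Proof:** We compare $\ell$ with the envelope of the lines in (A.1). The function
$$P=-S'=1-2\kappa+\frac{12\kappa}{(2+\theta)^2}$$
is positive and decreasing. So $t(\theta)=\theta/((1-\theta)P)$ increases from $0$ to $\infty$. Define $\bar\ell(t(\theta))$ as the right side of (A.1) at $t=t(\theta)$. Then $\bar\ell(0)=0$ and $\bar\ell'(t(\theta))=S(\theta)$. Thus $\bar\ell$ is concave, and the lines in (A.1) are its tangents. It suffices to show $\ell'\le\bar\ell'$.

Put $A=t\ell'$ and $\bar A=t\bar\ell'$. The Gamma law satisfies $\mathbb E(X-1)f(X)=v\,\mathbb EXf'(X)$. With $f(x)=1/(1+tx)$ this becomes $vtA'=1-A-A/t$. We will prove that
$$vt\bar A'\ge1-\bar A-\bar A/t.\tag{A.2}$$
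The difference $\bar A-A$ then vanishes at zero and has a positive derivative wherever it is negative. So it is non-negative, as required.

Introduce
$$\bar\kappa=\kappa-\tfrac12,\qquad w=\frac{1-\theta}{1+\theta/2},\qquad\eta=\frac P\Lambda-1=\frac{\kappa w}{1-\bar\kappa\theta},\qquad B=1+\frac{1+\kappa w}{1-\bar\kappa\theta}.$$
Since $\bar\kappa\le\frac14$, we have $0\le\eta\le\kappa(1-\theta)$. From $\bar A=\theta/(1+\eta)$ and $1-S=\theta(1+\kappa w)$ we get
$$\frac{1-\bar A-\bar A/t}{\bar A}=(1+\kappa w)(1+\eta)-1=\kappa wB .$$
Further,
$$-\frac{P'}P=\frac\eta{1-\theta}\cdot\frac6{(2+\theta)(1+\eta)}\ge\frac\eta{1-\theta}.$$
Hence $\frac{d\ln t}{d\theta}\ge\frac{1+\theta\eta}{\theta(1-\theta)}$, while $\frac{d\ln S}{d\theta}=-\frac{1+\eta}{1-\theta}$. Therefore
$$\frac{t\bar A'}{\bar A}=1+\frac{d\ln S}{d\ln t}\ge\frac{1-\theta}{1+\theta\eta}.$$
As $v=\kappa(2+\kappa)$, inequality (A.2) follows from
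$$(1+\theta\eta)B\le(2+\kappa)(1+\theta/2).\tag{A.3}$$

If $\kappa\le\frac12$, then $\eta\le\frac12$ and $B\le2+\kappa$, so (A.3) holds. Let $\frac12<\kappa<\frac34$, and put
$$E=\tfrac32\kappa-\tfrac34\kappa\theta-(1+\kappa)\bar\kappa\ \ge\ \tfrac12+\tfrac14\kappa-\kappa^2>0 .$$
Since $1-w\ge\frac32\theta(1-\theta/2)$,
$$B=2+\kappa-\frac{\kappa(1-w)-(1+\kappa)\bar\kappa\theta}{1-\bar\kappa\theta}\le2+\kappa-\theta E .$$
Moreover, $\eta-\frac12\le\bar\kappa-\kappa\theta$ gives
$$(2+\kappa)(\eta-\tfrac12)-E\le(3+2\kappa)\bar\kappa-\tfrac32\kappa=\tfrac12(4\kappa-3)(\kappa+1)\le0 .$$
Hence $(1+\theta\eta)B\le(2+\kappa)(1+\theta\eta)-\theta E\le(2+\kappa)(1+\theta/2)$. ◇

To conclude, apply both lemmas with $t=\theta r^2/(1-\theta)$. For $x=r^2Y^2-1$ they give $\mathbb E\ln(1+\theta x)\le\theta(r^2\Lambda(\theta)-1)$, that is,
$$\mathbb E\,\frac{\theta x-\ln(1+\theta x)}{2\theta}\ge\kappa r^2\,\frac\theta{2+\theta}.$$
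Integrating against $\nu$ and using (3.3), we obtain $\mathbb EW(rY)\ge q\kappa r^2/6$. This proves Lemma 3.3. ◇
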